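# A Majorization Approach to Covariance Matrix Estimation under All Convex Invariant Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orthogonally equivariant estimator of a normal covariance matrix is proposed that improves asymptotically on the sample covariance matrix under all convex losses invariant under the general linear group. The dimension $p$ and the sample size $n$ grow with $p/n\to\gamma\in(0,1)$. The eigenvalue estimates are explicit, positive and ordered without isotonization. Uniformly over all positive definite $\Sigma$, and up to a vanishing error, the eigenvalues of $\Sigma^{-1}\hat\Sigma$ are majorized by those that the sample covariance matrix would give with $cp$ additional observations, where $c>0$. For large $p$ the estimator therefore dominates the sample covariance matrix under Stein's loss, the quadratic loss and every unitarily invariant norm of the relative error. The largest $c$ that any estimator can attain is of exact order $\sqrt{1-\gamma}$, and it tends to $1/3$ as $\gamma\to0$.

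*Keywords:* covariance matrix, convex order, deficiency, majorization, Marčenko–Pastur law, universal domination.

## 1. Introduction

Let $S$ be the sample covariance matrix of a $p$-dimensional normal sample with $n>p$ degrees of freedom, so that $nS\sim\mathcal W_p(n,\Sigma)$. We write $S=HLH^T$, with $L=\mathrm{diag}(l_1,\dots,l_p)$ and $l_1\ge\dots\ge l_p>0$. A loss for estimating $\Sigma$ is invariant under the general linear group when it depends only on the eigenvalues $r_1\ge\dots\ge r_p$ of
$$R=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}.$$
We call these the relative eigenvalues. Stein's loss $LS=\sum(r_i-\log r_i-1)$, the quadratic loss $LQ=\sum(r_i-1)^2$ and the unitarily invariant norms of $R-I$ are of this type.

Improvements on $S$ are usually tied to one loss. James and Stein [15] found the minimax estimator under $LS$ by reweighting the Cholesky factor of $S$, and orthogonally equivariant improvements followed [8, 12, 20, 21]. In high dimensions, Ledoit and Wolf [16, 17] obtain asymptotically optimal shrinkage for a chosen loss and a bounded spectrum; see [22] for a recent Bayesian treatment. Donoho, Gavish and Johnstone [9] show that, even in the spiked model, the optimal shrinkage changes markedly with the loss (see also [10]).

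Banerjee, Monni and Wells [4] looked instead for one estimator that is better than $S$ whatever the loss and the covariance structure. They derived two estimators from a modified profile likelihood, compared them with competitors under seven losses, and suggested majorization as a criterion of adequacy. Their evidence is mainly numerical, and it shows that the goal is not easily reached. When the population eigenvalues are widely spaced, their unpenalized estimator and both Ledoit–Wolf estimators have larger quadratic risk than $S$.

In this paper we settle that question for convex invariant losses in the regime
$$p,n\to\infty,\qquad p/n\to\gamma\in(0,1),\tag{1}$$
with no restriction on $\Sigma$. We apply majorization to the relative eigenvalues, where it controls all such losses at once. We show that an explicit estimator is asymptotically at least as good as a sample covariance matrix based on $n+cp$ observations. We also determine the order of the largest possible $c$ over all estimators. The problem is not solved by the classical minimax estimator, which fails the criterion, even with $c=0$, when $\gamma$ is close to 1.

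Domination under a whole class of losses was studied for location parameters by Hwang [14] and Brown and Hwang [5]. Measuring an improvement in additional observations is the idea of deficiency [13]. Our estimator is a closed form of Takemura's rotation average [21] of a reweighted Cholesky estimator, and related closed forms appear in [7, 20]. The new ingredient is a comparison principle in the convex order for the Bartlett decomposition, proved by a replacement argument of Lindeberg type. We know of no published result that gives a non-vanishing improvement under all these losses simultaneously.

Section 2 defines the criterion and Section 3 the estimator. Section 4 contains the risk comparisons and the optimality theorem, and Section 5 some concluding remarks. Proofs are in the appendices.

## 2. Majorization of the relative eigenvalues

All limits are taken under (1). The Marčenko–Pastur law $F_\gamma$ [18] has mean 1 and is described by
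$$x=1+\gamma+2\sqrt\gamma\cos\alpha,\qquad dF_\gamma=\frac{2\sin^2\alpha}{\pi x}\,d\alpha,\qquad 0\le\alpha\le\pi.\tag{2}$$
Let $Q_\gamma$ be its quantile function, and let $q_1^\gamma\ge\dots\ge q_p^\gamma$ be the averages of $Q_\gamma$ over the $p$ equal subintervals of $[0,1]$.

The singular values of an $n\times k$ standard normal matrix, $k\le n$, satisfy [6]
$$P\big(\text{all lie in }[\sqrt n-\sqrt k-t,\ \sqrt n+\sqrt k+t]\big)\ge1-2e^{-t^2/2}.\tag{3}$$
By (3) and the Marčenko–Pastur theorem, the relative eigenvalues of $S$ satisfy $\max_i|r_i-q_i^\gamma|\to0$ in mean. With $n+cp$ degrees of freedom the same holds with $\gamma$ replaced by
$$\gamma_c=\gamma/(1+c\gamma).$$

For $q=q^{\gamma_c}$ define
$$\delta_c(R)=\max_{1\le k\le p}\max\Big\{\frac1k\sum_{i\le k}(r_i-q_i),\ \frac1k\sum_{i>p-k}(q_i-r_i)\Big\}.$$
This function is nonnegative, convex in $R$, and 1-Lipschitz for the operator norm. It vanishes exactly when $r$ is majorized by $q$, written $r\prec q$. Moreover,
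$$\text{there is }x\prec q\text{ with }\max_i|r_i-x_i|\le\delta_c(R).\tag{4}$$
Indeed, by duality and rearrangement, the distance in (4) is the maximum of $\langle r-q,y\rangle$ over nonincreasing $y$ with $\|y\|_1\le1$. Each such $y$ is a nonnegative combination, of total weight at most 1, of the $2p$ vectors that define $\delta_c$.

**Definition.** A sequence of estimators has *gain* $c\ge0$ if $\sup_\Sigma P_\Sigma(\delta_c(R)>\epsilon)\to0$ for every $\epsilon>0$. The supremum is over all positive definite $\Sigma$.

For a probability measure $\mu$ we put $C_\mu(t)=\int(x-t)_+\,d\mu$, and we abbreviate $C_{F_\gamma}$ to $C_\gamma$. The convex order $\mu\le_{cx}\mu'$ means that the means are equal and $C_\mu\le C_{\mu'}$. It is equivalent to majorization of the quantile functions [19].

## 3. The Weighted Ridge Estimator (WRE)

Let $d$ be a positive, nonincreasing, Lipschitz function on $[0,1]$. The WRE with weight $d$ is $\hat\Sigma_d=H\,\mathrm{diag}(\hat\lambda)H^T$, where
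$$\hat\lambda_i=\int_0^\infty d\big(m(\eta)\big)\Big(\frac{l_i}{l_i+\eta}\Big)^2d\eta,\qquad m(\eta)=\frac1n\sum_{j=1}^p\frac{\eta}{l_j+\eta}.\tag{5}$$
The weight $d\equiv1$ gives $S$.

The WRE is studied through a matrix whose law does not involve $\Sigma$. Let $T$ be the lower triangular Bartlett matrix. Its entries are independent, with $T_{jj}^2\sim\chi^2_{n-j+1}$ and $T_{ij}\sim N(0,1)$ for $i>j$. Put
$$M_d=n^{-1}TDT^T,\qquad D=\mathrm{diag}(d_1,\dots,d_p),\qquad d_j=d\big((p-j)/n\big).$$

**Proposition 1. (The properties of the WRE)**

*a) $\hat\lambda_1\ge\dots\ge\hat\lambda_p>0$ and $d(1)S\preceq\hat\Sigma_d\preceq d(0)S$. The WRE is equivariant under orthogonal and scale transformations.*

*b) $\hat\lambda/\sum\hat\lambda_i\prec l/\sum l_i$.*

*c) The spectral distribution of $M_d$ converges in probability to a law $\mu_d$. If $\mu_d\le_{cx}F_{\gamma_c}$, then $\sup_\Sigma E_\Sigma\,\delta_c(R)\to0$ for the WRE, which therefore has gain $c$.*

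The proof of Proposition 1 is given in Appendix A.

We use the following weights. For $0\le c\le b\le1$ let
$$\nu(m)=1-\gamma+(1+c)m,\qquad \sigma(m)=\frac1{\nu(\gamma)}\Big(\frac{\nu(\gamma)}{\nu(m)}\Big)^{\frac{b+c}{1+c}},$$
$$d_{b,c}(m)=\Big(1-\frac{(b-c)m}{1-\gamma+2m}\Big)\sigma(m).\tag{6}$$

**Remark 1.** In practice $\gamma$ is replaced by $p/n$, which changes the estimates by a factor $1+o(1)$. When $b=1$, (6) reduces to $1/(1-\gamma+2m)$, the limiting weight of the James–Stein estimator.

**Remark 2.** For small $\gamma=p/n$ we have $d_{b,c}(m)=1+b\gamma-2bm+O(\gamma^2)$ on $[0,\gamma]$. Hence
$$\frac{\hat\lambda_i}{l_i}=1-b\gamma+\frac{2b}{n}\sum_j\Big\{\frac{l_j}{l_j-l_i}-\frac{l_il_j\log(l_j/l_i)}{(l_j-l_i)^2}\Big\}+O(\gamma^2),$$
where a summand with $l_j=l_i$ equals $1/2$. The first term in braces is Anderson's correction [2], from which the estimators of [4] are built. The logarithmic term cancels its poles, and $-b\gamma$ reduces the trace, as the penalty of [4] does.

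## 4. Risk Comparisons

### 4.1. Risk comparison with $S$

**Theorem 1. (Domination in the majorization order)** *Let $0<\gamma<1$, $c=(1-\sqrt\gamma)/20$ and $d=d_{1/3,c}$. Then $\mu_d\le_{cx}F_{\gamma_c}$, and the WRE has gain $c$.*

The consequences for particular losses are as follows.

**Proposition 2. (Simultaneous risk improvement)** *Assume (1), and let $\mu_d\le_{cx}F_{\gamma_c}$ with $c>0$. Let $R$ and $R_S$ correspond to the WRE and to $S$.*

*a) Let $L_p$ be Schur-convex on $(0,\infty)^p$. Suppose that on each cube $[K^{-1},K]^p$ it is Lipschitz for the maximum norm, with a constant independent of $p$. Then $L_p(r)\le L_p(q^{\gamma_c})+o_P(1)$, uniformly in $\Sigma$.*

*b) Let $\phi$ be convex on $(0,\infty)$ and not affine on the support of $F_\gamma$, with $|\phi(x)|\le K(x^K+x^{-K})$ for some $K$. Then*
$$\limsup\ \sup_\Sigma\frac1pE_\Sigma\,\mathrm{tr}\,\phi(R)\le\int\phi\,dF_{\gamma_c}<\int\phi\,dF_\gamma=\lim\frac1pE\,\mathrm{tr}\,\phi(R_S).$$

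*c) There is $\tau<1$ such that, for all large $p$, all $\Sigma$ and all unitarily invariant norms,*
$$E_\Sigma\|R-I\|\le\tau\,E_\Sigma\|R_S-I\|.$$
*With probability tending to 1, uniformly in $\Sigma$, the inequality $\|R-I\|\le\tau\|R_S-I\|$ holds for all these norms on the same data.*

The proofs of Theorem 1 and Proposition 2 are given in Appendix B.

**Remark 3.** In a), $L_p(q^{\gamma_c})$ is, up to $o_P(1)$, the loss of a sample covariance matrix with $n+cp$ degrees of freedom. The condition number $r_1/r_p$ is covered. Part b) covers $LS$, $LQ$, and the same two losses for the precision matrix.

**Remark 4.** The constant $1/20$ is not optimal. It was chosen so that the criterion of Lemma 4 can be checked by hand for all $\gamma$.

### 4.2. The largest gain

Let $c^*(\gamma)$ be the supremum of the gains of all sequences of estimators, equivariant or not.

**Theorem 2. (The deficiency of $S$)** *There are absolute constants $K_1,K_2,K_3>0$ such that*

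*a) $K_1\sqrt{1-\gamma}\le c^*(\gamma)\le K_2\sqrt{1-\gamma}$ for all $\gamma\in(0,1)$;*

*b) $1/3-K_3\sqrt\gamma\le c^*(\gamma)\le1/3+K_3\gamma$ for all sufficiently small $\gamma$.*

*Both lower bounds are attained by a WRE.*

Thus the number of observations that can be saved under all the losses together is of order $p\sqrt{1-p/n}$. The upper bound in b) comes from Stein's loss alone. To first order in $\gamma$, protection against all the other losses therefore costs nothing in worst-case Stein risk. For large $\gamma$ the losses do conflict.

**Proposition 3. (The James–Stein estimator)** *For $\gamma$ sufficiently close to 1, the triangular minimax estimator of [15] does not have gain $0$.*

The proofs of Theorem 2 and Proposition 3 are given in Appendix C.

## 5. Conclusions

For normal data with $p/n\to\gamma\in(0,1)$, one explicit estimator improves asymptotically on $S$ for every covariance matrix and every convex invariant loss in the sense of Section 4.1. The largest simultaneous improvement has been determined up to absolute constants, and with its exact constant as $\gamma\to0$.

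The results have limits. They are asymptotic, and they do not cover the Frobenius and eigenvalue losses of [4], which are only orthogonally invariant. The WRE is not an estimator of the population eigenvalues. Its guarantee is a worst-case one, and for a particular loss and spectrum an estimator designed for them may do much better. The exact value of $c^*(\gamma)$ remains open.

## Appendix A

In this Appendix we reduce the WRE to the matrix $M_d$. Two published results are used.

The first is strong asymptotic freeness [11, Section 4.2]. Let $X$ be a GOE matrix, and let deterministic matrices converge jointly to elements $y$, in normalized trace and in norm for every polynomial. Then the same holds almost surely for $X$ together with these matrices, the limit of $X$ being a semicircular element free from $y$.

The second is the approximate kinematic formula [1, Theorem I and Proposition 2.4]. For a closed convex cone $\mathcal K\subset\mathbb R^p$ and a standard normal vector $g$, put
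$$\mathrm{sd}(\mathcal K)=E\sup_{y\in\mathcal K}\big(2\langle g,y\rangle-|y|^2\big),\qquad t=\sqrt{8p\log(4p)}.$$
A uniformly random subspace of codimension $k$ meets $\mathcal K\setminus\{0\}$ with probability at least $1-1/p$ if $k\le\mathrm{sd}(\mathcal K)-t$. It does so with probability at most $1/p$ if $k\ge\mathrm{sd}(\mathcal K)+t$.

**Lemma 1.** *In probability, the spectral distribution of $M_d$ converges to a compactly supported law $\mu_d$, and the extreme eigenvalues converge to the endpoints of its support.*

*Proof.* Let $P_1,\dots,P_J$ be the projections on $J$ consecutive, nearly equal blocks of coordinates, and put $s_i=1-\gamma i/J$. Couple $T$ with a GOE matrix $X$, of off-diagonal variance $1/p$, through the entries below the diagonal.

With probability tending to 1, $T/\sqrt n$ is within $O(J^{-1/2})$ in norm of
$$\sum_i\sqrt{s_i}\,P_i+\sqrt\gamma\sum_{i>j}P_iXP_j.$$
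Indeed, $\max_j|T_{jj}/\sqrt n-\sqrt{1-j/n}|\to0$. Also, a strictly triangular normal block of size $k$ has expected norm at most $2\sqrt k$ by Jensen's inequality, and its norm is concentrated.

The matrix $D$ is within $O(1/J)$ of a linear combination of the $P_i$. Hence $M_d$ is within $O(J^{-1/2})$ of a self-adjoint polynomial in $X,P_1,\dots,P_J$. For this polynomial the lemma follows from strong asymptotic freeness. By Weyl's inequality the limiting quantile functions form a Cauchy sequence in the supremum norm as $J\to\infty$, and the lemma follows for $M_d$. $\square$

For $O\in O(p)$, let $T_O$ be the lower Cholesky factor of $nO^TSO$. Put $\hat\Sigma_O=n^{-1}OT_ODT_O^TO^T$, and let $\bar\Sigma$ be its average over Haar measure.

**Lemma 2.** *Uniformly in $S$, $(1-\epsilon_p)\bar\Sigma\preceq\hat\Sigma_d\preceq(1+\epsilon_p)\bar\Sigma$, where $\epsilon_p=O(\sqrt{\log p/p})$.*

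*Proof.* By equivariance take $S=L$. The QR decomposition of $L^{1/2}O$ gives
$$L^{-1/2}\hat\Sigma_OL^{-1/2}=d_1I+\sum_{k=1}^{p-1}(d_{k+1}-d_k)(I-\Pi_k),$$
where $\Pi_k$ projects on the first $k$ columns of $L^{1/2}O$. In law, $\Pi_k$ projects on the range of $L^{1/2}\Gamma$, where $\Gamma$ is a $p\times k$ standard normal matrix with rows $g_j^T$.

Sign changes show that $E\Pi_k$ is diagonal. By the Sherman–Morrison formula, $(I-\Pi_k)_{ii}=1/(1+l_iV_{ik})$, where
$$V_{ik}=g_i^T\Big(\sum_{j\ne i}l_jg_jg_j^T\Big)^{-1}g_i=\min\Big\{\sum_{j\ne i}\frac{y_j^2}{l_j}:\sum_{j\ne i}y_jg_j=g_i\Big\}.$$
Consequently
$$\frac{\bar\Sigma_{ii}}{l_i}=\int_0^\infty\frac{l_i}{(l_i+\eta)^2}\Big[d_1+\sum_k(d_{k+1}-d_k)P(V_{ik}\le1/\eta)\Big]d\eta.\tag{7}$$

The event $V_{ik}\le1/\eta$ says that $\ker\Gamma^T$ contains a nonzero point of the cone
$$\mathcal K=\Big\{y:y_i\ge\Big(\eta\sum_{j\ne i}y_j^2/l_j\Big)^{1/2}\Big\}.$$
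Let $f=\sum_{j\ne i}l_j/(l_j+\eta)$. In the definition of $\mathrm{sd}(\mathcal K)$, the boundary point with $y_j=g_jl_j/(l_j+\eta)$ for $j\neq i$ gives $\mathrm{sd}(\mathcal K)\ge f$. The inequality $2g_iy_i-y_i^2\le g_i^2/\epsilon-(1-\epsilon)y_i^2$ gives $\mathrm{sd}(\mathcal K)\le1/\epsilon+f/(1-\epsilon)$.

With $\epsilon=p^{-1/2}$ we obtain $\mathrm{sd}(\mathcal K)=p-n\,m(\eta)+O(\sqrt p)$. By the kinematic formula and the Lipschitz property of $d$, the bracket in (7) is $d(m(\eta))+O(\sqrt{\log p/p})$. Since $d$ is bounded below, the lemma follows. $\square$

*Proof of Proposition 1.* The integrand in (5) increases with $l_i$, and $\int_0^\infty l^2(l+\eta)^{-2}d\eta=l$. This gives the ordering and the bounds in a), and equivariance is immediate. Next,
$$\hat\lambda_i/l_i=\int_0^\infty d(m(ul_i))(1+u)^{-2}du$$
is nondecreasing in $i$, which implies b) [19, Section 5.B].

For c), the convex order places the support of $\mu_d$ inside that of $F_{\gamma_c}$. Fix $\epsilon>0$. The terms of $\delta_c(M_d)$ with $k\ge\epsilon p$ are at most $o_P(1)$, by weak convergence and the convex order. By Lemma 1, those with $k<\epsilon p$ are at most $o_P(1)$ plus the oscillation of $Q_{\gamma_c}$ over intervals of length $\epsilon$. Since $Q_{\gamma_c}$ is continuous and $\|M_d\|$ has bounded moments, $E\delta_c(M_d)\to0$.

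For every $O$ and $\Sigma$, the relative eigenvalues of $\hat\Sigma_O$ are distributed as the eigenvalues of $M_d$. By convexity, the expected value of $\delta_c$ for $\bar\Sigma$ is at most $E\delta_c(M_d)$. Lemma 2 transfers the conclusion to $\hat\Sigma_d$. $\square$

## Appendix B

In this Appendix we prove the comparison principle, Theorem 1 and Proposition 2.

For $0<m<\nu$ and $\sigma>0$, let $\pi$ be $m$ times the law of $\sigma\nu X$, where $X\sim F_{m/\nu}$. Put $a=\sqrt{m/\nu}$. The support of $\pi$ consists of the points $x(\alpha)=\sigma(m+\nu+2\sqrt{m\nu}\cos\alpha)$. Its complement in the Riemann sphere is parametrized by
$$z=\sigma(1+v)(\nu+m/v),\qquad|v|<a.$$
In this variable the Marčenko–Pastur equation reads $G(z):=\int(z-x)^{-1}d\pi=v/(\sigma(1+v))$. Integration gives
$$U(z):=\int\log(z-x)\,d\pi=m\log\frac{\sigma m}{v}+\nu v-(\nu-m)\log(1+v).$$
Differentiating at fixed $z$, we find
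$$\partial_mU=\log\frac{\sigma m(1+v)}{v},\qquad\partial_\nu U=-\log(1+v),\qquad\sigma\,\partial_\sigma U=-\nu v.\tag{8}$$

**Lemma 3.** *Let $\Psi$ be analytic near the disk $|v|\le a$ and real on the real axis. Let $\Delta(0)=0$ and $\Delta'(v)=v\Psi(v)$. Then $\Delta=-\int\zeta(x)(z-x)^{-1}dx$, where $\zeta$ is continuous and vanishes off the support of $\pi$. Moreover,*
$$\int_{x(\alpha)}^\infty\zeta\,dx=-\frac{\sigma ma}{\pi}\int_0^{\sin\alpha}\mathrm{Re}\,\Psi(a\cos\alpha+iay)\,(\sin^2\alpha-y^2)\,dy.\tag{9}$$
*In particular, $\int\zeta\,dx=0$.*

*Proof.* Cauchy's formula gives the representation, with $\zeta(x(\theta))=-\frac1\pi\mathrm{Im}\,\Delta(ae^{i\theta})$. Integrating by parts along the unit circle,
$$\int_0^\alpha\mathrm{Im}\,\Delta(ae^{i\theta})\,2\sin\theta\,d\theta=a^2\,\mathrm{Im}\int_1^{e^{i\alpha}}\Psi(aw)(w^2-2w\cos\alpha+1)\,dw.$$
Move the path to the real segment from $1$ to $\cos\alpha$, followed by the vertical segment to $e^{i\alpha}$. The first segment contributes a real number. The second gives (9), because $\sqrt{m\nu}\,a^2=ma$. $\square$

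As a first application, take $m=1$ and $\sigma=1/\nu=\gamma$, so that $\pi=F_\gamma$. By (8), the derivative of $U$ along this family with respect to $\nu$ is $v-\log(1+v)$. This corresponds to $\Psi=1/(1+v)$, whose real part is at least $1/2$. The function $\zeta$ is then the derivative of the tail function of $F_\gamma$ with respect to $\nu$. Hence (9) gives
$$\partial_\gamma C_\gamma(t)\ge\frac{\sin^3\alpha}{3\pi}\quad\text{for }t=1+\gamma+2\sqrt\gamma\cos\alpha.\tag{10}$$
The derivative is zero off the support.

From now on $\nu$, $\sigma$ and $d=d_{b,c}$ are the functions of $m\in(0,\gamma]$ in (6). We write $\pi_m$, $U_m$, $G_m$ for the corresponding objects, and $N_m(t)=\pi_m(t,\infty)$. Note that $a^2\le\gamma$ and $\pi_\gamma=\gamma F_{\gamma_c}$. Put $s=1-\gamma+m$ and
$$\beta=\frac{b-c}{1+(1-c)a^2},\qquad\Psi_m(v)=\frac{2\beta-b^2-b\beta v}{1+bv+\beta v^2}-\frac c{1+v}.\tag{11}$$

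**Lemma 4. (Comparison principle)** *Suppose that $ba+\beta a^2<1$ for all $m\in(0,\gamma]$, and let $\zeta_m$ correspond to $\Psi_m$ as in Lemma 3. Suppose that a continuous function $\omega\ge0$ on $[0,\gamma]$ satisfies*
$$\int_t^\infty\zeta_m\,dx\le\omega(m)N_m(t)\quad\text{for all }m\text{ and }t.\tag{12}$$
*Then $\mu_d$ has mean 1, and $C_{\mu_d}(t)\le C_{\gamma_c}(t-\rho)$ for all $t$, where $\rho=\int_0^\gamma\omega$. In particular, if $\mathrm{Re}\,\Psi_m\ge0$ on $|v|\le a$ for all $m$, then $\mu_d\le_{cx}F_{\gamma_c}$.*

*Proof.* The mean of $\mu_d$ is $\gamma^{-1}\int_0^\gamma d(m)(s+m)\,dm$. It equals 1 because $d\cdot(s+m)=(m\sigma\nu)'$.

*Step 1: adding columns preserves the order.* The matrix $M_d$ is built from its last column to its first. A $k\times k$ matrix $A$ is replaced by
$$0\oplus A+\frac{d(k/n)}{n}\binom{\chi}{g}\binom{\chi}{g}^{T},\qquad\chi^2\sim\chi^2_{n-p+k+1},\quad g\sim N(0,I_k).\tag{13}$$
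Let $\mathcal T_{k,k'}A$ be the result of repeating (13) up to size $k'$. It has the form $B+0\oplus A$, where $B\succeq0$ has rank $k'-k$. The law of $B$ is invariant under rotations of the last $k$ coordinates.

Fix $\phi(x)=(x-t_0)_+$ and $\rho'\ge0$. The function
$$\Phi(A)=E\,\mathrm{tr}\,\phi(\mathcal T_{k,p}A+\rho'I)$$
is convex, orthogonally invariant, increasing, and 1-Lipschitz for the trace norm. Put
$$\mathrm{ex}(A,A')=\sup_t\{\mathrm{tr}(A-t)_+-\mathrm{tr}(A'-t)_+\}\ge0.$$
Taking $t$ to be the $j$th largest eigenvalue of $A'$ shows that the sum of the $j$ largest eigenvalues of $A$ exceeds that of $A'$ by at most $\mathrm{ex}(A,A')$. Hence the spectrum of $A$ is weakly majorized by that of $A'$ with its largest eigenvalue increased by $\mathrm{ex}(A,A')$. Therefore
$$\Phi(A)\le\Phi(A')+\mathrm{ex}(A,A').\tag{14}$$

*Step 2: one block of columns.* Fix $m_0>0$. Let $k(m)=\lfloor mp/\gamma\rfloor$, and let $A_m$ be the diagonal matrix of $k(m)$ equally spaced quantiles of $\pi_m$. For $m_0\le m<m+h\le\gamma$ put $Y=\mathcal T_{k(m),k(m+h)}A_m$. We claim that
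$$\limsup n^{-1}E\,\mathrm{ex}\big(Y,\ A_{m+h}+h\omega(m)I\big)=o(h)\quad\text{as }h\to0,\tag{15}$$
uniformly in $m$.

By (3), with probability tending to 1, all the matrices involved have norm at most a constant $K_0$. Take $z$ on a fixed circle of much larger radius. Step (13) multiplies $\det(z-A)$ by
$$z-\frac{d(k/n)}n\big(\chi^2+z\,g^T(z-A)^{-1}g\big).$$
The quadratic form divided by $n$ concentrates around $n^{-1}\mathrm{tr}(z-A)^{-1}$. By interlacing, this trace equals $G_m(z)+O(h)+o(1)$ throughout the block. Summing the logarithms,
$$n^{-1}\log\det(z-Y)=U_m(z)+h\log\big(z-ds-dzG_m(z)\big)+O(h^2)+o_P(1).$$

Since $zG_m=m+\nu v$, the definition (6) gives
$$z-ds-dzG_m=\frac{\sigma m}{v}(1+bv+\beta v^2).$$
On the other hand $\nu'=1+c$ and $\sigma'/\sigma=-(b+c)/\nu$, so (8) gives
$$\frac{dU_m}{dm}=\log\frac{\sigma m}{v}-c\log(1+v)+(b+c)v.$$
Therefore $n^{-1}\log\det(z-Y)-U_{m+h}(z)=h\Delta+O(h^2)+o_P(1)$, where
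$$\Delta=\log(1+bv+\beta v^2)+c\log(1+v)-(b+c)v,\qquad\Delta'=v\Psi_m.$$

Let $N(x)$ be $n^{-1}$ times the number of eigenvalues of $Y$ above $x$, and put $\hat\zeta=(N-N_{m+h})/h$ on $[0,K_0]$. The last expansion says that each moment of $\hat\zeta$ is within $O(h)+o_P(1)$ of the same moment of $\zeta_m$.

Interlacing gives $|N-N_m|\le h+o(1)$ on $[0,K_0]$, and (2) gives $|N_{m+h}-N_m|=O(h)$. Thus $\hat\zeta$ is bounded, uniformly in $h$ and $m$, for large $n$. The indicators of intervals form a compact subset of $L^1[0,K_0]$, so finitely many polynomials approximate all of them to any given accuracy. It follows that, uniformly in $t$ and $m$,
$$n^{-1}\mathrm{tr}(Y-t)_+-\int(x-t)_+d\pi_{m+h}=h\int_t^\infty\zeta_m\,dx+o(h)+o_P(1).$$

Shifting $\pi_{m+h}$ by $h\omega(m)$ increases $\int(x-t)_+d\pi_{m+h}$ by at least $h\omega(m)N_m(t)-O(h^2)$. Now (12) gives (15) in probability. The moment bounds from (3) give it in mean.

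*Step 3: telescoping.* Divide $[m_0,\gamma]$ by points $m_0<\dots<m_J=\gamma$ with spacing $h$. Put $\rho_j=h\sum_{i<j}\omega(m_i)$ and
$$H_j=E\,\mathrm{tr}\,\phi\big(\mathcal T_{k(m_j),p}A_{m_j}+\rho_jI\big).$$
Apply (14) conditionally on $Y$, then (15), and use $0\oplus(A+\epsilon I)\preceq0\oplus A+\epsilon I$. This yields $H_j\le H_{j+1}+n\,o(h)+o(n)$.

The Lipschitz property gives $E\,\mathrm{tr}\,\phi(M_d)\le H_0+O(nm_0)$. Also $H_J/p\to C_{\gamma_c}(t_0-\rho_J)$. Letting $n\to\infty$, then $h\to0$, then $m_0\to0$ proves the inequality.

The last assertion follows from (9), with $\omega=0$. $\square$

**Lemma 5.** *If $b=1/3$ and $0\le c\le1/20$, then $ba+\beta a^2\le1/2$. Moreover, on $|v|\le a$,*
$$\mathrm{Re}\,\frac{2\beta-b^2-b\beta v}{1+bv+\beta v^2}\ge\frac1{18}.$$

*Proof.* Put $u=\beta a^2$ and $y=\beta(1-u)$. From (11),
$$u\le\frac{b-c}{2-c}\le\frac16,\qquad\beta\ge\frac{b-c}{2-c}\ge\frac{17}{117}.$$
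Thus $y\ge0.12>b^2$, and the denominator has modulus between $1/2$ and $3/2$.

By the minimum principle it suffices to take $v=ae^{i\theta}$. The real part of the numerator times the conjugate of the denominator is
$$2\beta-b^2-b^2u+b(y-b^2)a\cos\theta+(2\beta-b^2)u\cos2\theta.$$
This is at least $2y-b^2-b(y-b^2)=\frac53y-\frac2{27}>\frac18$. Dividing by $9/4$ finishes the proof. $\square$

*Proof of Theorem 1.* On $|v|\le a\le\sqrt\gamma$ we have $|c/(1+v)|\le1/20$. Lemma 5 gives $\mathrm{Re}\,\Psi_m\ge0$. Lemma 4 and Proposition 1 c) apply. $\square$

*Proof of Proposition 2.* Part a) follows from (4) and Proposition 1 c).

For b), apply a) to $p^{-1}\sum\phi(r_i)$. Uniform integrability follows from Proposition 1 a) and the boundedness of the normalized positive and negative moments of $R_S$. By (10), $C_{\gamma_c}\le C_\gamma$, with strict inequality in the interior of the support of $F_\gamma$. Integrating against $\phi''$ gives the strict inequality in b).

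For c), let $B_\gamma(u)$ be the mean of the largest fraction $u$ of the values of $|x-1|$ under $F_\gamma$. This function is continuous on $[0,1]$, with $B_\gamma(0)=2\sqrt\gamma+\gamma$. For $u>0$,
$$uB_\gamma(u)=\min_{t\ge0}\Big\{ut+\int(|x-1|-t)_+dF_\gamma\Big\}.$$
At the minimizer, $1+t$ is interior to the support. By b), $B_{\gamma_c}<B_\gamma$ on $[0,1]$, so their ratio is bounded away from 1.

Ky Fan's dominance theorem now gives $\tau_0<1$ such that, for large $p$ and every symmetric gauge norm,
$$\|q^{\gamma_c}-\mathbf 1\|\le\tau_0\|q^\gamma-\mathbf 1\|.$$
Also $\|q^\gamma-\mathbf 1\|\ge\frac12B_\gamma(1)\|\mathbf 1\|$. Finally, by (4),
$$\|R-I\|\le\|q^{\gamma_c}-\mathbf 1\|+\delta_c(R)\|\mathbf 1\|,$$
while
$$\|R_S-I\|\ge\|q^\gamma-\mathbf 1\|-\max_i|r_i(S)-q_i^\gamma|\,\|\mathbf 1\|.$$
Both error coefficients tend to zero in mean, uniformly in $\Sigma$, and neither depends on the norm. Any $\tau\in(\tau_0,1)$ will do. $\square$

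## Appendix C

In this Appendix we prove Theorem 2 and Proposition 3. We write $\bar\gamma=1-\gamma$. The letter $K$ denotes absolute constants, which may change from line to line.

### Upper bounds

Suppose that a sequence of estimators has gain $c$.

**Stein's loss.** Choose $K'$ so large that $S/K'\preceq\hat\Sigma\preceq K'S$ with probability tending to 1, uniformly in $\Sigma$. Replace $\hat\Sigma$ by $S$ when these inequalities fail. Then $LS/p$ is uniformly integrable, and by (4) its maximum risk is at most $\ell(\gamma_c)+o(1)$, where
$$\ell(\gamma)=-\int\log x\,dF_\gamma=-\frac1\gamma\int_0^\gamma\log(1-x)\,dx.$$

The minimax risk under $LS$ is $\sum_j\{\log(n+p-2j+1)-E\log\chi^2_{n-j+1}\}$ [15]. Dividing by $p$ and passing to the limit,
$$\ell(\gamma_c)\ge\ell(\gamma)+\frac1\gamma\int_0^\gamma\log(\bar\gamma+2m)\,dm=\ell(\gamma)-\frac{\gamma^2}6+O(\gamma^4).$$
Since $\ell'\ge1/2$, we obtain $c/(1+c\gamma)\le1/3+O(\gamma^2)$. Hence $c\le1/3+K\gamma$ for small $\gamma$.

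**The condition number.** Represent $S$ by $n$ independent centered observations. Let the first $p-1$ coordinates be standard normal, with data matrix $Z$. Let the last coordinate be their regression with coefficient $\theta$, plus a standard normal error.

Let $\hat\theta$ be the regression coefficient computed from $\hat\Sigma$, and put $w=(-\theta,1)$ and $\hat w=(-\hat\theta,1)$. When $\hat\Sigma$ is positive definite,
$$r_p\,(1+|\hat\theta-\theta|^2)\le\hat w^T\hat\Sigma\hat w\le w^T\hat\Sigma w\le r_1.$$

Under the prior $\theta\sim N(0,I)$, the posterior is normal with covariance $(Z^TZ+I)^{-1}$. A centered normal law gives a ball its greatest probability when the ball is centered at the origin [3]. Hence $|\hat\theta-\theta|^2$ is stochastically at least $g^T(Z^TZ+I)^{-1}g$, with $g$ an independent standard normal vector. This variable tends to $\gamma/\bar\gamma$.

On the other hand, gain $c$ implies $r_1/r_p\le(1+\sqrt{\gamma_c})^2/(1-\sqrt{\gamma_c})^2+o_P(1)$ under this prior. Therefore $(1+\sqrt{\gamma_c})/(1-\sqrt{\gamma_c})\ge\bar\gamma^{-1/2}$, which gives
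$$c\le\frac1{\gamma_c}-1\le\frac{4\sqrt{\bar\gamma}}{(1-\sqrt{\bar\gamma})^2}.$$
Together with the bound for small $\gamma$, this proves both upper bounds in Theorem 2.

### The lower bound for small $\gamma$

Take $b=1$. By (11), $\Psi_m=1-3c+O(\sqrt\gamma)$ on $|v|\le a$, uniformly in $m$ and in $c\in[0,1]$. Lemma 4 therefore applies with $c=1/3-K\sqrt\gamma$. This completes b).

### The lower bound for $\gamma$ near 1

For $\gamma$ bounded away from 1, the lower bound in a) follows from Theorem 1. Now let $\bar\gamma$ be small, and let $c_1\le1/36$ be a small constant chosen below. With $s=\bar\gamma+m$, put
$$d=\frac{d^{(1)}+c_1^3\,d^{(2)}}{Z_0},\qquad d^{(1)}=d_{1/3,c_1},\qquad d^{(2)}=\sqrt{\bar\gamma}\,s^{-3/2}.$$
The constant $Z_0$ is chosen so that $\mu_d$ has mean 1. Since $\int_0^\gamma d^{(2)}(s+m)\,dm\le4\sqrt{\bar\gamma}$, we have $1\le Z_0\le2$. We show that $\mu_d\le_{cx}F_{\gamma_c}$ for $c=\kappa\sqrt{\bar\gamma}$, where $\kappa$ is a small constant and $\bar\gamma\le\kappa^2$.

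*Step 1: an upper bound on $C_{\mu_d}$.* Apply Lemmas 3 and 5 to $d^{(1)}$. If $a\le1/2$ or $\alpha\le\pi/2$, then $|1+v|\ge1/2$ on the segment in (9), so (9) is nonpositive.

In the remaining case we use
$$\int_0^{\sin\alpha}\mathrm{Re}\,\frac{a\,dy}{1+a\cos\alpha+iay}\le\frac\pi2.$$
It shows that (9) is at most
$$\frac{\sigma m}{\pi}\Big(\frac{\pi c_1}{2}\sin^2\alpha-\frac{\sin^3\alpha}{54}\Big)\le K\sigma mc_1^3.$$
Here $N_m(x(\alpha))\ge m/8$ by (2). Thus (12) holds with $\omega=Kc_1^3\sigma$. As $\sigma\le m^{-1/2}$, Lemma 4 applies with $\rho\le Kc_1^3$.

For the second weight, let $t_j$ be the columns of $T$ and put $s_k=1-k/n$. By (3), $\|n^{-1}\sum_{j>k}t_jt_j^T\|\le4s_k+o_P(1)$, uniformly in $k$. Summation by parts gives
$$\|M_{d^{(2)}}\|\le4\sqrt{\bar\gamma}+6\sqrt{\bar\gamma}\int_{\bar\gamma}^1s^{-3/2}ds+o_P(1)\le12+o_P(1).$$
Combining the two bounds,
$$C_{\mu_d}(t)\le C_{\gamma_{c_1}}(t-Kc_1^3)\quad\text{for all }t.\tag{16}$$

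*Step 2: the small eigenvalues.* Consider the weight $s^{-\xi}$, with $0<\xi<2$. Let $W_j$ be the leading $j\times j$ block of $TT^T/n$. The inverse of the leading $k\times k$ block of $M_{s^{-\xi}}$ is
$$d_k^{-1}W_k^{-1}+\sum_{j<k}(d_j^{-1}-d_{j+1}^{-1})W_j^{-1},$$
where the $d_j$ are the values of this weight and the inverses are padded with zeros.

By (3), $\|W_j^{-1}\|\le4s_j^{-2}+o_P(1)$, uniformly in $j$. Hence the displayed matrix has norm at most $8s_k^{\xi-2}/(2-\xi)+o_P(1)$. By interlacing, the $k$th largest eigenvalue of $M_{s^{-\xi}}$ is at least $(2-\xi)s_k^{2-\xi}/8-o_P(1)$.

From (6), $d^{(1)}\ge s^{-1/3}/2$. Taking $\xi=1/3$ and $\xi=3/2$, we find that the quantile function $Q$ of $\mu_d$ satisfies
$$Q(u)\ge\max\{u^{5/3}/20,\ c_1^3\bar\gamma/32\}.$$

For comparison, put $\vartheta=\pi-\alpha$ in (2), with parameter $\gamma_c$. Then $x\le(1-\gamma_c)^2+\vartheta^2$, and the density of $\vartheta$ is at least $4/\pi^3$ on $[1-\gamma_c,\pi/2]$. Since $1-\gamma_c\le2c$, it follows that $Q_{\gamma_c}(u)\le K\max\{u^2,c^2\}$.

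Choose $\kappa$ so that $K\kappa^2\le c_1^3/32$. Then $Q\ge Q_{\gamma_c}$ on $(0,u_0]$, where $u_0$ is an absolute constant. Put $t_0=u_0^{5/3}/20$. On $(-\infty,t_0)$ the distribution function of $\mu_d$ is at most that of $F_{\gamma_c}$. The means are equal, so $C_{\mu_d}(t)\le C_{\gamma_c}(t)$ for $t\le t_0$. The number $t_0$ does not depend on $c_1$.

*Step 3: the range $t\ge t_0$.* For small $\bar\gamma$ we have $\gamma_c-\gamma_{c_1}\ge c_1/2$. Move $(\gamma',t')$ linearly from $(\gamma_{c_1},t-Kc_1^3)$ to $(\gamma_c,t)$, in unit time.

If $c_1$ is small, then $t'\ge t_0/2$ and $(1-\gamma')^2\le t_0/4$ along the path. Either $t'$ lies above the support of $F_{\gamma'}$, where $C_{\gamma'}$ vanishes, or its angle satisfies $\alpha\le\pi-\sqrt{t_0}/2$. In the second case (2) gives $F_{\gamma'}(t',\infty)\le K\sin^3\alpha$. By (10), the derivative of $C_{\gamma'}(t')$ along the path is at least
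$$\Big(\frac{c_1}{6\pi}-Kc_1^3\Big)\sin^3\alpha.$$
This is nonnegative when $c_1$ is a small enough absolute constant. With (16), we obtain $C_{\mu_d}(t)\le C_{\gamma_c}(t)$ for $t\ge t_0$.

Thus $\mu_d\le_{cx}F_{\gamma_c}$, and Proposition 1 c) completes the proof of Theorem 2. $\square$

### The James–Stein estimator

*Proof of Proposition 3.* The relative eigenvalues of this estimator have the limiting law $\mu_d$ with $d=1/(\bar\gamma+2m)$. For $j<i$ we have $E\langle t_j,t_i\rangle^2=E|t_i|^2=n+p-2i+1$. Expanding $\mathrm{tr}\,M_d^2$ shows that $\mu_d$ has mean 1 and variance
$$\frac2\gamma\int_0^\gamma\frac{m\,dm}{\bar\gamma+2m},$$
which tends to 1 as $\gamma\to1$. From $\det M_d$ we also obtain
$$-\int\log x\,d\mu_d=\ell(\gamma)+\frac1\gamma\int_0^\gamma\log(\bar\gamma+2m)\,dm\to\log2.$$

Gain 0 would imply $\mu_d\le_{cx}F_\gamma$. Suppose this held along a sequence $\gamma\to1$. A subsequential limit $\mu$ would be supported in $[0,4]$, would satisfy $\mu\le_{cx}F_1$, and would have the same variance as $F_1$. Hence $\mu=F_1$. But Fatou's lemma gives
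$$-\int\log x\,d\mu\le\log2<1=-\int\log x\,dF_1,$$
a contradiction. $\square$
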